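# Witnessing the Worst Case: The Price of Fair Learning from Aggregate Demographics

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who knows only aggregate demographics can protect each group by training against every group labeling consistent with them. Each group then meets its own worst-case labeling, and these labelings may contradict one another. We ask how much of the resulting risk any *single* feasible population can justify, as measured by the ratio of the min-max to the max-min Rawlsian risk. We contribute: (1) the worst-case ratio, up to absolute constants, when the aggregates form one contingency table, jointly in the numbers of groups and cells, the uncertainty in group sizes, and the risk level; for exact tables it has order $\log^2 k$ with $k$ cells, and is exactly $(g+1)/2$ with $g$ groups; (2) the exact worst case $g-1$, for $g\ge6$, over all statistics that fix the group sizes, which two marginal tables already attain; and (3) a tight bound for power-mean objectives that depends on neither $g$ nor $k$. Our construction also shows that the squared-logarithmic adaptivity bound of Awasthi, Goyal, and Lu for robust packing is tight.

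## 1. Introduction

Group-fair learning usually assumes that every training point comes with a protected group. Dong and Cousins (2022) propose an alternative to collecting or imputing these labels. A data owner releases group-level statistics, which define a *feasible set* $\boldsymbol Z$ of labelings. The learner then minimizes the worst-group risk $\Lambda(\theta,\boldsymbol z)$ against an adversary who chooses $\boldsymbol z\in\boldsymbol Z$. They observe that $\Lambda$ is not concave in $\boldsymbol z$, and handle this by solving a separate program for each group.

Nonconcavity also affects what the resulting guarantee means. The adversary may count a badly served person as a member of one group in its first program, and of another group in its second. No population behaves this way. We therefore compare

$$\overline V=\min_{\theta}\max_{\boldsymbol z\in\boldsymbol Z}\Lambda(\theta,\boldsymbol z)\qquad\text{and}\qquad \underline V=\max_{\boldsymbol z\in\boldsymbol Z}\min_{\theta}\Lambda(\theta,\boldsymbol z)\ .\tag{1}$$

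The first is the best guarantee available from the aggregates alone. The second is the best guarantee one could promise from the same aggregates if the labeling were going to be revealed before training. We call $\overline V/\underline V$ the *price* of withholding the labeling.

We determine the worst-case price for convex losses, and find that it depends on the format of the release (table 1). For one exact table of groups against $k$ cells, it is $O(\log^2k)$, however many groups, data points, or parameters there are. For two overlapping tables, or for the group means of two numerical attributes, it can be linear in the number of groups.

### 1.1. Related Work

**Fairness with Uncertain Groups** Hashimoto et al. (2018) protect all sufficiently large groups. Kallus et al. (2022) bound disparities from auxiliary tables, in the tradition of Duncan and Davis (1953), and Wang et al. (2020) train against such bounds with one adversary per group. Lokhande et al. (2022) and Dong and Cousins (2022) minimize worst-group risk over a set of soft labelings. These works establish that the robust objective is safe. To our knowledge, none bounds the gap in (1). There is no gap when the payoff is linear in the adversary's choice, as with the class labels of Mazzetto et al. (2021) or the group weights of Cousins (2024, Lemma 4.1).

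**Adaptivity Gaps** In robust optimization, such a ratio is called an *adaptivity gap*. It equals one when constraints are uncertain independently (Ben-Tal et al., 2004), and Bertsimas et al. (2015) relate it to a measure of nonconvexity of a transformed uncertainty set. The closest result is that of Awasthi et al. (2019). For packing programs with $M$ rows, $N$ columns, and down-closed column-wise and row-wise uncertainty, they prove a gap of $O(\log N\cdot\min\{\log\Gamma,\log(M+N)\})$, where $\Gamma$ is the spread of the coefficient bounds.

In our setting, rows correspond to groups and columns to data points. We follow them in passing to a covering problem and rounding it. Our upper bounds do not depend on the number of data points, and we prove matching lower bounds. We also prove their bound tight; the previous lower bounds known to us are of order $\log N$.

**Borrowed Techniques** We use the greedy algorithm of Edmonds (1970), randomized rounding (Raghavan and Thompson, 1987), and the scheduling rule of Smith (1956). Lokhande et al. (2022) note the sorted form of the worst labeling for a single cell. The discounted maximum in section 4.5 is modeled on the representation of max-stable processes by de Haan (1984).

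## 2. Considerations Around Pessimism

**Justifying a Guarantee** A developer may object that a robust objective guards against impossible situations, and ask for individual records instead. A small price answers this objection. Some feasible population would force a comparable risk even if every record were handed over.

**Limits of the Comparison** The price compares two worst cases. It does not measure how informative the release is, and the true population may be much easier than the hardest feasible one.

**Fractional Labelings** Like Dong and Cousins, we allow fractional labelings. We read a data point as a type of person, and its label as the share of that type belonging to each group. Our upper bounds rely on this relaxation.

## 3. Approach

We fix the setting in section 3.1 and extract one witness labeling per group in section 3.2. Section 3.3 reduces the merging of these witnesses to a covering problem, and section 3.4 gives a small example.

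### 3.1. Preliminaries

There are $m$ data points and $g$ groups. A *labeling* $\boldsymbol z\in\triangle_g^m$ is a nonnegative $m\times g$ matrix with unit row sums. A *task* consists of a nonempty compact convex set $\Theta$ in a Euclidean space and continuous convex losses $\ell_i:\Theta\to[0,1]$. We write

$$L_j(\theta,\boldsymbol z)=\sum_i z_{i,j}\ell_i(\theta),\qquad W_j(\boldsymbol z)=\sum_i z_{i,j},\qquad R_j=\frac{L_j}{W_j},\qquad \Lambda=\max_jR_j\ .$$

A *feasible set* $\boldsymbol Z$ is a nonempty compact convex set of labelings on which every $W_j$ is positive. Let $\overline W_j=\max_{\boldsymbol Z}W_j$. We say $\boldsymbol Z$ has *size ratio* at most $\kappa$ if $\overline W_j\le\kappa W_j(\boldsymbol z)$ for all $j$ and all $\boldsymbol z\in\boldsymbol Z$. We assume throughout that $\overline V>0$.

A *table* is a feasible set defined by partitioning the data points into *cells* $c$, and confining each count $\sum_{i\in c}z_{i,j}$ to an interval of nonnegative numbers. This is the feasible set of Dong and Cousins when the statistics are joint frequencies of the group and one categorical attribute, such as district. A table is *exact* if each interval is a single point, in which case $\kappa=1$.

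| Release | Worst-case price | Theorem |
|---|---|---|
| One table with $k$ cells | $\asymp\kappa\, t\log(2\min\{g,k\}/t)$ | 4.3 |
| One exact table of any size | $(g+1)/2$ | 4.4 |
| Any statistics fixing the group sizes, $g\ge6$ | $g-1$ | 4.5 |
| One exact table, $p$-power-mean objective | $\asymp p\ln^{1-1/p}(1/v)$ | 4.6 |

*Table 1.* Summary of results. Here $v$ is a lower bound on the robust value, $t=\min\{g,\ln k,\ln(2/v)\}$, and $\asymp$ hides absolute constants.

We use the minimax theorem in the following form: on compact convex sets, min and max commute for a continuous function that is convex in the minimized variable and concave in the maximized one (Sion, 1958). For a vector $\alpha$, we write $\alpha(S)=\sum_{j\in S}\alpha_j$.

### 3.2. Witnessing the Robust Value

For group weights $\beta\in\mathbb R_+^g$, define the *cost* and the *weighted robust loss*

$$C(\beta)=\sum_j\beta_j\overline W_j,\qquad F(\theta,\beta)=\max_{\boldsymbol z\in\boldsymbol Z}\sum_j\beta_jL_j(\theta,\boldsymbol z)\ .$$

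**Lemma 3.1** (Witnesses)**.**

1. There are $\boldsymbol z^{(1)},\dots,\boldsymbol z^{(g)}\in\boldsymbol Z$ and $\alpha\in\mathbb R_+^g$ such that $\sum_j\alpha_jW_j(\boldsymbol z^{(j)})=1$ and $\sum_j\alpha_jL_j(\theta,\boldsymbol z^{(j)})\ge\overline V$ for all $\theta$. In particular, $C(\alpha)\le\kappa$.
2. Every $\beta\in\mathbb R_+^g$ satisfies $\min_\theta F(\theta,\beta)\le C(\beta)\underline V$.

*Proof.* The set $P_j=\{\boldsymbol z_{\cdot,j}/W_j(\boldsymbol z):\boldsymbol z\in\boldsymbol Z\}$ is compact. It is also convex, being the intersection of a convex cone with the simplex. Let $Q$ be the convex hull of $\bigcup_jP_j$, so that $\overline V=\min_\theta\max_{w\in Q}\langle w,\ell(\theta)\rangle$. By the minimax theorem, some $w\in Q$ has $\langle w,\ell(\theta)\rangle\ge\overline V$ for all $\theta$. Writing $w$ as a convex combination of one point from each $P_j$ gives the first claim.

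For the second, apply $\max_{\boldsymbol z}\min_\theta$ to the inequality $\sum_j\beta_jL_j\le C(\beta)\Lambda$. The left side is linear in $\boldsymbol z$, so there the two operations commute. □

Taking $\beta=g\alpha$ and averaging the $g$ witnesses shows that $F(\theta,\beta)\ge\overline V$ for all $\theta$. Hence every feasible set satisfies

$$\overline V\le\kappa g\,\underline V\ .\tag{2}$$

### 3.3. From Tables to Covering

Now let $\boldsymbol Z$ be a table. Given $\theta$, sort the points of cell $c$ by decreasing loss, and lay them out as unit subintervals of $[0,|c|)$. Let $f_c(u)$ be the loss at position $u$. Let $N_c(A)$ be the largest feasible total count in $c$ of a set $A$ of groups. For $u\in[0,|c|)$, put

$$\varphi_{c,u}(\beta)=\max\big\{s: N_c(\{j:\beta_j\ge s\})>u\big\}\ .$$

This function is monotone and positively homogeneous in $\beta$.

**Lemma 3.2** (Sorting)**.** $F(\theta,\beta)=\sum_c\int_0^{|c|}f_c(u)\,\varphi_{c,u}(\beta)\,du$.

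*Proof.* Let $A_s=\{j:\beta_j\ge s\}$. In any feasible labeling, the groups of $A_s$ have total loss at most $\int_0^{N_c(A_s)}f_c$ in cell $c$. Integrating over $s>0$ gives the upper bound on $F$.

For equality, order the groups by decreasing $\beta_j$. In each cell, start all counts at their lower bounds, and raise them in order toward their upper bounds until they total $|c|$. For every initial segment $A$ of the order, either all its counts are at their upper bounds or all other counts are at their lower bounds. Its total is therefore $N_c(A)$. Assigning consecutive intervals of $[0,|c|)$ with these lengths attains the bound for every $s$ at once. □

Fix witnesses as in lemma 3.1, and define

$$S_{c,u}=\Big\{j:\sum_{i\in c}z^{(j)}_{i,j}>u\Big\}\ .$$

These are the groups that compete for position $u$ of cell $c$. For each cell, they form a chain under inclusion. We say that $\beta$ *covers* a set $S$ if $S$ is empty or $\max_{j\in S}\beta_j\ge\alpha(S)$. In the latter case, one competing group carries the weight of them all.

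**Lemma 3.3** (Reduction to Covering)**.** Suppose a random $\beta\in\mathbb R_+^g$ fails to cover each $S_{c,u}$ with probability at most $\eta$. Then $\overline V\le\mathbb E[C(\beta)]\,\underline V+\eta$.

*Proof.* Let

$$\delta(\beta)=\sum_c\int\alpha(S_{c,u})\,\mathbb 1[\beta\text{ does not cover }S_{c,u}]\,du\ .$$

Since $\sum_c\int\alpha(S_{c,u})\,du=\sum_j\alpha_jW_j(\boldsymbol z^{(j)})=1$, we have $\mathbb E\,\delta\le\eta$.

If $j\in S_{c,u}$, then $N_c(\{j\})>u$, and so $\varphi_{c,u}(\beta)\ge\beta_j$. Each $f_c$ is nonincreasing and at most one. Thus, for every $\theta$,

$$\overline V\le\sum_j\alpha_jL_j(\theta,\boldsymbol z^{(j)})\le\sum_c\int f_c(u)\,\alpha(S_{c,u})\,du\le F(\theta,\beta)+\delta(\beta)\ .$$

Minimize over $\theta$, apply lemma 3.1(2), and take expectations. □

### 3.4. Example

Suppose two groups live in three districts. The first district has one resident, from group 1, and the second has one, from group 2. The third has one resident from each group, but we do not know which is which. The two isolated residents incur losses $\theta_1,\theta_2\ge0$. One particular resident of the third district incurs loss $\theta_3\ge0$, and the other incurs none. The model must satisfy $\theta_1+\theta_2+2\theta_3=1$.

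The adversary charges $\theta_3$ to both groups. Their risks $(\theta_1+\theta_3)/2$ and $(\theta_2+\theta_3)/2$ sum to $1/2$, so $\overline V=1/4$.

A single labeling gives a share $\sigma\ge1/2$ of that resident to one group, say group 1. The learner can then take $\theta=(0,\,2\sigma-1,\,1)/(2\sigma+1)$, which gives both groups risk $\sigma/(4\sigma+2)\le1/6$. The price is therefore at least $3/2$.

## 4. Analysis

Sections 4.1 and 4.2 give upper and lower bounds for covering, which section 4.3 combines into our main theorem. We then treat other statistics in section 4.4, other objectives in section 4.5, and robust packing in section 4.6.

### 4.1. Covering Chains of Groups

**Lemma 4.1** (Covering Chains)**.** Let $\mathcal S$ be a union of $k$ chains of subsets of $[g]$, let $\alpha\in\mathbb R_+^g$, and let $1\le t\le g$. Put $\eta=e^{-t}$ if $t<\ln k$, and $\eta=0$ otherwise. There is a random $\beta$ that fails to cover each $S\in\mathcal S$ with probability at most $\eta$, and satisfies

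$$\mathbb E\,C(\beta)\le t\min\big\{18\log_2(2g/t),\ 45\log_2(k+1)\big\}\,C(\alpha)\ .$$

*Proof.* Write $C_J=\sum_{j\in J}\alpha_j\overline W_j$. We give two constructions, which share a rounding step.

*Rounding on $J$ at threshold $a>0$.* Suppose we are given at most $k$ sets $S$, each with $\alpha(S\cap J)\ge a$. Put each $j\in J$ into a set $H$ independently with probability $1-e^{-t\alpha_j/a}$. Then $H$ misses each $S\cap J$ with probability at most $e^{-t}$. If $t\ge\ln k$, also add to $H$ the member of each missed $S\cap J$ with least $\overline W_j$. That member has $\overline W_j\le C_J/a$, and at most one set is missed in expectation. In both cases, $H$ misses each set with probability at most $\eta$, and

$$\mathbb E\sum_{j\in H}\overline W_j\le 2tC_J/a\ .\tag{3}$$

*First construction.* Start from $\beta=2t\alpha$. For each $d\in\{2^r:r\in\mathbb Z\}$, let

$$J_d=\{j:d/(2g)\le\alpha_j<d/t\}\ .$$

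From each chain take the smallest set with $\alpha(S)\ge d$, if there is one. Discard it if it contains a group with $\alpha_j\ge d/t$, since that group already has $\beta_j\ge2d$. Each remaining set has $\alpha(S\cap J_d)\ge d/2$. Round on $J_d$ at threshold $d/2$, and add $2d$ to $\beta_j$ for every $j\in H$.

A set with $\alpha(S)\in[d,2d)$ contains the set taken from its chain at level $d$, so it is covered except with probability $\eta$. By (3), level $d$ has expected cost at most $8tC_{J_d}$. Each group lies in at most $\lceil\log_2(2g/t)\rceil$ of the sets $J_d$. The total expected cost is therefore at most $18t\log_2(2g/t)\,C(\alpha)$.

*Second construction.* Let $K=k+1$, and divide the groups into size classes $G_s=\{j:K^s\le\overline W_j<K^{s+1}\}$ for $s\in\mathbb Z$. Put $A_s=\alpha(G_s)$ and $B_s=\sum_{s'\ge s+2}A_{s'}$. Start from $\gamma=\alpha$ and take two steps.

First, for each class $G_s$ and each chain, find the smallest set of the chain that meets $G_s$, if there is one. Add $A_s/K^2+B_s$ to $\gamma_j$ for one group $j$ in the intersection. Since $\sum_{s\le s'-2}K^{s+1}=K^{s'}/k$, this costs at most

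$$k\sum_sK^{s+1}\big(A_s/K^2+B_s\big)\le2\sum_sK^sA_s\le2C(\alpha)\ .$$

Second, consider each class with $A_s>0$, and each $d=2^{-r}A_s$ with $1\le r\le\lceil2\log_2K\rceil$. From each chain take the smallest set with $\alpha(S\cap G_s)\ge d$, if there is one. Round on $G_s$ at threshold $d$, and add $2d$ to $\gamma_j$ for every $j\in H$. By (3), this step has total expected cost at most $4t\lceil2\log_2K\rceil\,C(\alpha)$.

Fix a nonempty $S\in\mathcal S$. For each class, $\max_S\gamma\ge\alpha(S\cap G_s)$ except with probability $\eta$. The first step ensures this when $0<\alpha(S\cap G_s)\le A_s/K^2$. Any larger value lies in one of the intervals $[d,2d]$ of the second step.

Now let $s$ index the lowest class that meets $S$. The first step gives $\max_S\gamma\ge B_s$, and

$$\alpha(S)\le\alpha(S\cap G_s)+\alpha(S\cap G_{s+1})+B_s\ .$$

The largest of these three deterministic terms is at most $\max_S\gamma$, except with probability $\eta$. Thus $\beta=3\gamma$ has the covering property. Its expected cost is at most $(9+12t\lceil2\log_2K\rceil)\,C(\alpha)\le45t\log_2K\cdot C(\alpha)$. □

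### 4.2. Building Hard Tables

We now generalize the example. Let $\mathcal S$ be a family of nonempty subsets of $[n]$, with every element in exactly $W$ sets. Then $w_S=|S|/(nW)$ is a probability distribution on $\mathcal S$. Given $g\ge n$, $\kappa\ge1$, and $v\in(0,1]$, put $b=(\lfloor\kappa\rfloor-1)W$ and define an instance as follows.

- Each $S\in\mathcal S$ has a cell of $|S|$ points, with count exactly one for each group in $S$. One point of this cell is *marked*.
- A *filler* cell, omitted if empty, has $(n-1)b+g-n$ points. Its counts lie in $[0,b]$ for groups $j\le n$, and equal one for groups $j>n$.
- The parameter set is $\Theta=\{\theta\in[0,1]^{\mathcal S}:\langle w,\theta\rangle=v\}$. The marked point of cell $S$ has loss $\theta_S$, and all other losses are zero.

The size ratio is at most $\kappa$. Any group $j\le n$ can take all the marked points in its cells and no filler, which gives it risk $\sum_{S\ni j}\theta_S/W$. These risks average to $v$, so $\overline V\ge v$.

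Now fix one labeling $\boldsymbol z$. The filler counts of the first $n$ groups fall short of $b$ by a total of $b$. Hence all of them, except perhaps one group $j_0$, have

$$W_j(\boldsymbol z)\ge W+b/2\ge\kappa W/2\ .\tag{4}$$

By the minimax theorem, some $\mu\in\triangle_g$ satisfies

$$\min_\theta\Lambda(\theta,\boldsymbol z)=\min_\theta\sum_j\mu_jR_j(\theta,\boldsymbol z)\le\min_\theta\sum_{S\in\mathcal S}\theta_S\max_{j\in S}\frac{\mu_j}{W_j(\boldsymbol z)}\ .\tag{5}$$

We use the following family. For integers $q,D\ge1$, let $n=q2^D$. At each level $r\in[D]$, split $[n]$ into *blocks* of size $q2^r$, and split each block into $2q$ equal *pieces*. Let $\mathcal S_{q,D}$ consist of all unions of $q$ pieces from a common block. It has $(2^D-1)\binom{2q}q$ sets, and $W=\frac D2\binom{2q}q$. Sampling from $w$ amounts to choosing a level, a block, and then $q$ pieces, each uniformly.

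**Lemma 4.2** (Hard Family)**.** Let $\mu\ge0$ have sum at most one, and let $j_0\in[n]$. The sets $S\in\mathcal S_{q,D}$ with $j_0\notin S$ and $\max_S\mu\le8|S|/(qDn)$ have $w$-mass at least $4^{-q}$. Consequently, if $v\le4^{-q}$, the instance built on $\mathcal S_{q,D}$ has

$$\underline V\le\frac{16v}{\kappa qD}\ .$$

*Proof.* The sets at level $r$ have size $s_r=q2^{r-1}$. Call $j$ *heavy* at level $r$ if $s_r<\mu_jqDn/8$. The sizes $s_r$ at which $j$ is heavy sum to at most $\mu_jqDn/4$.

A random block at level $r$ contains $j$ with probability $2s_r/n$. So a random block at a random level contains, in expectation, at most

$$\sum_j\frac2{Dn}\cdot\frac{\mu_jqDn}4\le\frac q2$$

heavy groups. With probability at least $1/2$, it contains at most $q-1$ of them. These groups and $j_0$ then meet at most $q$ pieces, so some choice of $q$ pieces avoids them all. The first claim follows from $\binom{2q}q\le4^q/2$.

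For the second, fix $\boldsymbol z$, take $j_0$ and $\mu$ from (4) and (5), and let $\mathcal G$ be the resulting collection of sets. Put $\theta_S=v/w(\mathcal G)\le1$ on $\mathcal G$, and $\theta_S=0$ elsewhere. The right side of (5) is at most

$$\sum_{S\in\mathcal G}\theta_S\cdot\frac2{\kappa W}\cdot\frac{8|S|}{qDn}=\frac{16}{\kappa qD}\langle w,\theta\rangle=\frac{16v}{\kappa qD}\ .\qquad\square$$

### 4.3. The Price of One Table

**Theorem 4.3** (Price of a Table)**.** Let $g\ge2$, $k\ge3$, $\kappa\ge1$, and $0<v\le1/4$. Put

$$t=\min\{g,\ \ln k,\ \ln(2/v)\},\qquad \Phi=\kappa\,t\log_2\frac{2\min\{g,k\}}t\ .$$

Consider tables with $g$ groups, at most $k$ cells, and size ratio at most $\kappa$, and tasks with $\overline V\ge v$. Every such instance has price at most $180\,\Phi$, and some such instance has price at least $\Phi/640$.

*Proof.* If $t=g$, then $\Phi=\kappa g$, and (2) gives the upper bound. Otherwise, lemma 4.1 applies with $\eta\le v/2\le\overline V/2$, and lemma 3.3 gives

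$$\overline V/\underline V\le2\kappa t\min\{18\log_2(2g/t),\ 45\log_2(k+1)\}\ .$$

When $g\le k$, use the first term. When $k<g$, use the second, noting that $2k/t\ge2k/\ln k\ge\sqrt{k+1}$.

For the lower bound, let $h=\min\{g,k\}$, and choose

$$q=\max\{1,\lfloor t/4\rfloor\},\qquad D=\max\{1,\lfloor\tfrac12\log_2(h/q)\rfloor\}\ .$$

Since $1\le t\le h$, we have $t/8\le q\le\min\{t,h/2\}$. We check that the instance built on $\mathcal S_{q,D}$ is admissible.

- *Groups.* As $h/q\ge2$, we have $n=q2^D\le h\le g$.
- *Risk.* If $q=1$, then $v\le4^{-q}$ by assumption. If $q\ge2$, then $v\le2e^{-4q}\le4^{-q}$.
- *Cells.* If $q=D=1$, there are at most three cells. Otherwise $k\ge16$, and both $2^D$ and $4^q$ are at most $\sqrt k$. There are then at most $2^D4^q\le k$ cells.

By lemma 4.2, the price is at least $\kappa qD/16$. Finally, $D\ge1$ and $4D\ge\log_2(h/q)$ give $5D\ge\log_2(2h/t)$. Hence $\kappa qD\ge\Phi/40$. □

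For exact tables, the theorem has three notable regimes. With $k$ cells and unrestricted $g$ and $v$, the worst price has order $\log^2k$. With $g$ groups, constant risk, and unrestricted $k$, it has order $\log g$. A price linear in $g$ requires both exponentially many cells and exponentially small risk. In this last regime we can identify the constant.

**Theorem 4.4** (Tables of Unrestricted Size)**.** Every table has price at most $\kappa(g+1)/2$. Some task on an exact table with $2^g-1$ cells has price $(g+1)/2$.

*Proof.* Number the groups by increasing $\alpha_j/\overline W_j$, and put $\beta_j=\alpha_1+\dots+\alpha_j$. Every nonempty set is covered by its last member. For $l<j$ we have $\alpha_l\overline W_j\le\alpha_j\overline W_l$, and hence

$$\alpha_l\overline W_j\le\sqrt{\alpha_l\overline W_l\,\alpha_j\overline W_j}\le\tfrac12\big(\alpha_l\overline W_l+\alpha_j\overline W_j\big)\ .$$

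Summing gives $C(\beta)\le\frac{g+1}2C(\alpha)$, and lemma 3.3 applies with $\eta=0$.

For the lower bound, apply section 4.2 to all nonempty subsets of $[g]$, with $\kappa=1$ and $v=\min_Sw_S$. Given $\mu$ from (5), there is an $r$ such that its $r$th smallest entry is at most $2r/(g(g+1))$, because these thresholds sum to one. Let $S$ index the $r$ smallest entries. Put $\theta_S=v/w_S$, with all other coordinates zero. Then (5) is at most $vg\max_S\mu/r\le2v/(g+1)$. □

### 4.4. Overlapping Statistics

Within a table, the contested points of each cell can be reassigned without disturbing any other cell. General mean statistics lack this property, and very simple ones already reach the worst case.

**Theorem 4.5** (Price of General Statistics)**.** If $g\ge6$ and all group sizes are constant on $\boldsymbol Z$, then the price is at most $g-1$. This value is

1. attained when the release gives each group's exact counts along each of two categorical attributes, each with $g+1$ values;
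2. approached arbitrarily closely when the release gives only each group's size and its means of two numerical attributes.

*Proof.* Let $\pi_j=W_j/m$ and $\lambda_j=\alpha_jW_j$. Both vectors sum to one. For $A\subsetneq[g]$, let $\boldsymbol z$ be the average of the witnesses $\boldsymbol z^{(j)}$ with $j\notin A$, and put

$$\beta_j=\alpha(A)+(g-|A|)\,\alpha_j\mathbb 1[j\notin A]\ .$$

Then $\sum_j\beta_jL_j(\theta,\boldsymbol z)\ge\alpha(A)\sum_i\ell_i(\theta)+\sum_{j\notin A}\alpha_jL_j(\theta,\boldsymbol z^{(j)})\ge\overline V$. By lemma 3.1, the price is at most

$$C(\beta)=\sum_{j\in A}\frac{\lambda_j}{\pi_j}+(g-|A|)\big(1-\lambda(A)\big)\ .$$

If some $\pi_j\ge1/(g-1)$, then $A=\{j\}$ gives $C(\beta)\le g-1$. Otherwise, put $\xi_j=\lambda_j(1/\pi_j-(g-2))$. A pair $A=\{j,l\}$ gives $C(\beta)=g-2+\xi_j+\xi_l$, so it suffices to find two groups with $\xi_j\le1/2$.

If there are not two, then some $g-1$ groups satisfy $\lambda_j>\psi(\pi_j)$, where $\psi(x)=x/(2-2(g-2)x)$. This function is convex and increasing on $[0,1/(g-1)]$. The mean of $\pi_j$ over these groups exceeds $(g-2)/(g-1)^2$. Jensen's inequality now gives

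$$1>(g-1)\,\psi\Big(\frac{g-2}{(g-1)^2}\Big)=\frac{(g-1)(g-2)}{4g-6}\ ,$$

which is false for $g\ge6$. This proves the upper bound.

Both constructions use $n=g-1$ and $\Theta=\triangle_n$, together with one observation. If $\sigma\in\mathbb R^n_+$ has sum at most one, then some $\theta\in\Theta$ has $\sigma_j\theta_j\le1/n^2$ for all $j$. Take the $j$th vertex if some $\sigma_j=0$, and take $\theta_j\propto1/\sigma_j$ otherwise.

*Categorical attributes.* Place one point at $(0,0)$, and $2n^2$ points at $(g,g)$. For each $j\le n$, place one point at each of $(0,j)$, $(j,0)$, and $(j,j)$. Release the counts of the labeling in which group $j\le n$ is $\{(0,j),(j,0)\}$ and group $g$ holds the rest. The point $(j,j)$ has loss $\theta_j$ for $j\le n$, and all other losses vanish.

Group $j$ can trade its two points with group $g$ for $(0,0)$ and $(j,j)$ without changing any count. Hence $\overline V\ge1/(2n)$.

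In any feasible labeling, group $j\le n$ is supported on $\{0,j\}^2$. Its share of $(j,j)$ equals its share $\sigma_j$ of $(0,0)$, since both are one minus its share of $(0,j)$. Thus $R_j=\sigma_j\theta_j/2$, with $\sum_j\sigma_j\le1$. Also $R_g\le1/(2n^2)$. The observation gives $\underline V\le1/(2n^2)$.

*Numerical attributes.* Fix a large integer $N$. Place one point at $\mathbf o=(0,-2n^2)$, and $N^2$ points at the origin. For each $j\le n$, place $N+1$ points at $\mathbf a_j=(j,j^2)$, and $N$ points at $\mathbf b_j=((N+1)\mathbf a_j-\mathbf o)/N$. Release the sizes and means of the labeling in which group $j\le n$ holds the points at $\mathbf a_j$ and group $g$ holds the rest. Points at $\mathbf b_j$ have loss $\theta_j$, and all other losses vanish.

Group $j$ can trade all its points for $\mathbf o$ and the points at $\mathbf b_j$. Hence $\overline V\ge N/((N+1)n)$.

In any feasible labeling, the affine function $\chi_j(x)=x_2-2jx_1+j^2$ sums to zero over group $j$. Among the data points, it is negative only at $\mathbf o$, where it equals $-e_j$ with $e_j=2n^2-j^2$. It equals $e_j/N$ at $\mathbf b_j$, and is at least one at every other $\mathbf b_l$. So if group $j$ holds a share $\sigma_j$ of $\mathbf o$, it has mass at most $N\sigma_j$ at $\mathbf b_j$, and total mass at most $2n^2$ at the other $\mathbf b_l$. Therefore $R_j\le\sigma_j\theta_j+2n^2/N$, while $R_g\le1/N$. The observation gives $\underline V\le1/n^2+2n^2/N$. Let $N\to\infty$. □

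The categorical example shows how much the format matters. Its two marginal tables together have price $g-1$. Either table alone, or their full cross-tabulation, has price $O(\log^2g)$ on every task.

### 4.5. Beyond the Rawlsian Objective

Cousins (2021) places the Rawlsian objective at the end of the *power-mean* family

$$\mathrm M_p=\Big(\sum_j\omega_jR_j^p\Big)^{1/p},$$

where the weights $\omega_j>0$ sum to one. Define $\overline V_p$ and $\underline V_p$ by substituting $\mathrm M_p$ for $\Lambda$ in (1). For finite $p$, the price of an exact table is bounded regardless of its dimensions.

**Theorem 4.6** (Price under Power Means)**.** Let $1<p<\infty$ and $0<v\le1/16$. Over all exact tables, weights, and tasks with $\overline V_p\ge v$,

$$\sup\ \overline V_p/\underline V_p\ \asymp\ p\,\ln^{1-1/p}(1/v)\ .$$

*Proof.* Let $p'=p/(p-1)$ and $\|\beta\|=\big(\sum_j\omega_j(\beta_jW_j/\omega_j)^{p'}\big)^{1/p'}$. By Hölder duality,

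$$\mathrm M_p=\max_{\beta\ge0,\ \|\beta\|\le1}\sum_j\beta_jL_j,\qquad\text{and}\qquad\sum_j\beta_jW_j\le\|\beta\|\ .$$

The proof of lemma 3.1(2) gives $\min_\theta F(\theta,\beta)\le\|\beta\|\,\underline V_p$.

Apply the minimax theorem over the convex hull of the compact set $\{\boldsymbol z\beta:\boldsymbol z\in\boldsymbol Z,\ \beta\ge0,\ \|\beta\|\le1\}\subset\mathbb R^m$. This yields a finitely supported random vector $\alpha\ge0$ with $\|\alpha\|\le1$ and $\mathbb E\,F(\theta,\alpha)\ge\overline V_p$ for all $\theta$.

Draw independent copies $\alpha^1,\alpha^2,\dots$ of $\alpha$. Put $t=\ln(2/v)$ and $\gamma_r=\min\{2,4t/r\}$, and let $\beta=\sup_r\gamma_r\alpha^r$ coordinatewise. Then

$$\|\beta\|^{p'}\le\sum_{r\ge1}\gamma_r^{p'}\le\int_0^\infty\min\{2,4t/x\}^{p'}dx=2^{p'}\cdot2tp\ .$$

Fix $(c,u)$, let $X=\varphi_{c,u}(\alpha)$, and write $\bar X_{c,u}=\bar X$ for its mean. Suppose $\bar X>0$. If $x\ge\bar X/2$, the number of indices $r$ with $\gamma_rx\ge\bar X$ is $\lfloor4tx/\bar X\rfloor\ge2tx/\bar X$. Hence

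$$\sum_r\mathbb P(\gamma_rX\ge\bar X)\ge\frac{2t}{\bar X}\,\mathbb E\big[X\,\mathbb 1[X\ge\bar X/2]\big]\ge t\ .$$

Monotonicity and homogeneity give $\varphi_{c,u}(\beta)\ge\gamma_r\varphi_{c,u}(\alpha^r)$ for every $r$. By independence, $\mathbb P(\varphi_{c,u}(\beta)<\bar X)\le e^{-t}=v/2$.

Lemma 3.2 with unit losses gives $\sum_c\int\bar X_{c,u}\,du=\mathbb E\sum_j\alpha_jW_j\le1$. Therefore

$$\delta=\sum_c\int\bar X_{c,u}\,\mathbb 1[\varphi_{c,u}(\beta)<\bar X_{c,u}]\,du$$

is at most $v/2$ for some outcome $\beta$. For that outcome and every $\theta$,

$$\overline V_p\le\sum_c\int f_c(u)\,\bar X_{c,u}\,du\le F(\theta,\beta)+v/2\ .$$

It follows that $\overline V_p\le2\|\beta\|\,\underline V_p\le4(2tp)^{1-1/p}\,\underline V_p$, which proves the upper bound.

For the lower bound, take $q=\lfloor\log_{16}(1/v)\rfloor$ and $D=\lceil p\rceil$. Build the instance on $\mathcal S_{q,D}$ with $g=n$, $\kappa=1$, and $4^{-q}$ in place of $v$. With uniform weights, $n^{-1/p}\Lambda\le\mathrm M_p\le\Lambda$, and $n^{1/p}\le4q^{1/p}$. Thus

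$$\overline V_p\ge\frac{4^{-q}}{4q^{1/p}}\ge16^{-q}\ge v,\qquad\underline V_p\le\frac{16\cdot4^{-q}}{qD}\ ,$$

and the ratio is at least $p\,q^{1-1/p}/64$. □

### 4.6. A Consequence for Robust Packing

Consider maximizing $\mathbf 1^\top y$ subject to $By\le\mathbf 1$ and $y\ge0$, where $B$ is an uncertain nonnegative $M\times N$ matrix. The *static* value requires one $y$ that is feasible for every $B$. The *adjustable* value is the least optimum when $y$ may depend on $B$. Let $\Gamma$ be the ratio of the largest to the smallest nonzero upper bound on an entry of $B$.

**Corollary 4.7** (Tight Adaptivity Gap)**.** For all integers $1\le D\le q$, there is an instance with $M,N\le8^q$ and $\Gamma=2^{D-1}$ whose adjustable value is at least $qD/8$ times its static value. Its columns range independently over down-closed simplices. Taking $D=q$ shows that the bound $O(\log N\cdot\min\{\log\Gamma,\log(M+N)\})$ of Awasthi et al. (2019) is tight at order $\log^2N$.

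*Proof.* Index the rows by $[n]$ and the columns by $\mathcal S_{q,D}$. Let column $S$ be any nonnegative vector supported on $S$ with sum at most $1/|S|$.

A static solution satisfies $\sum_{S\ni j}y_S/|S|\le1$ for every $j$. Summing over $j$ gives $\mathbf 1^\top y\le n$.

Now fix any $B$ with finite optimum. By linear programming duality, the optimum is $\mathbf 1^\top\mu$ for some $\mu\ge0$ with $B^\top\mu\ge\mathbf 1$. This forces $\max_S\mu\ge|S|$ for every $S$. Applying lemma 4.2 to $\mu/\mathbf 1^\top\mu$ gives $\mathbf 1^\top\mu\ge qDn/8$. □

## 5. Discussion

The adversary of Dong and Cousins may tell a different story about each group. When the release is a single exact table, one population accounts for the resulting risk up to a factor polylogarithmic in the number of cells. When the statistics overlap, the stories can be almost entirely incompatible. A data owner who wants the robust value to reflect a plausible population thus has a reason to release one joint table rather than several marginals or means, where privacy permits. Uncertainty in the group sizes multiplies the worst-case price of a table linearly.

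Two cases remain open. We have not determined the price when the release gives the group means of a single numerical attribute. We also treat only convex tasks, which include randomized choices among finitely many models but exclude deterministic nonconvex learners.
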